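# Polynomial-Time Regret for Online Gambling and Pairwise Prediction Using the Max-Norm and the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of pairwise outcomes among $n$ items over $T$ rounds. Assuming the Kesten–Stigum conjecture for block models, we show that no polynomial-time algorithm for online gambling attains the minimax regret $O(\sqrt{nT\log n})$. Under the same assumption, the best polynomial-time regret against any fixed nonconstant sign pattern $P$ is $\Theta(\|P\|_{\max}\sqrt{nT})$ for large $T/n$. If the conjecture extends to polynomially many communities, as we prove it does for low-degree estimators, the best polynomial-time regret for gambling is $\Theta(\sqrt{nT}\log n)$ at every polynomial horizon $T\ge n^{1+\Omega(1)}$.

## 1 Introduction

Many online learning problems come with a benchmark class over which optimization is NP-hard. The usual remedy is to compete with a larger convex class, often described by a semidefinite program, and to accept some extra regret. It is seldom known whether the extra regret is due to the relaxation or must be paid by every efficient algorithm.

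Online gambling is a basic example. In round $t$, two of $n$ teams $i_t,j_t$ are announced, the learner predicts $F_t\in[-1,1]$, and the outcome $y_t\in\{\pm1\}$ is revealed. The learner gains $y_tF_t$. It competes with the matrices $X_{ij}=\operatorname{sign}(\rho_i-\rho_j)$, where $\rho$ is a ranking of the teams. Its regret is
$$
\operatorname{Reg}_T=\sup_{(i_t,j_t,y_t)_{t\le T}}\Big\{\max_X\sum_{t}y_tX_{i_tj_t}-\mathbb E\sum_{t}y_tF_t\Big\},
$$
which is twice the regret in mistakes.

Exponential weights over all $n!$ rankings attains the minimax rate $\Theta(\sqrt{nT\log n})$. Kleinberg, Niculescu-Mizil and Sharma [13] and Abernethy [2] asked what can be achieved efficiently. Hazan, Kale and Shalev-Shwartz [11] answered this up to logarithmic factors, with regret $O(\sqrt{nT\log^3n})$. Log-determinant regularization [7, 15] improves their bound to $O(\sqrt{nT}\log n)$. To our knowledge, it has remained open whether the minimax rate itself is attainable in polynomial time.

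We show that it is not, under a standard conjecture on community detection. The argument applies to a whole family of problems. Given $P\in\{\pm1\}^{k\times k}$, the *$P$-game* has $n$ rows and $n$ columns, the protocol above, and the comparators
$$
X_{ij}=P_{a_ib_j},\qquad a,b\in[k]^n .
$$
We prove that the max-norm of $P$ determines the optimal efficient regret of this game. The proof converts a dual solution of the semidefinite relaxation into a block model. The dual objective becomes the gain of a planted comparator, and the dual constraint becomes the Kesten–Stigum condition that hides it.

Section 2 describes the construction, and Section 3 states the results, whose proofs are in the appendix. Section 4 discusses earlier work and Section 5 lists what remains open.

## 2 Semidefinite Lifting, Block Models, and Matches

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $D_\mu$ for the diagonal matrix with diagonal $\mu$. Logarithms are natural unless marked. A learner is *efficient* if it is randomized and runs in time polynomial in $n$ and $T$. We allow it advice of polynomial length. All horizons $T=T(n)$ are polynomially bounded.

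The *max-norm* $\|X\|_{\max}$ is the least $\gamma$ such that $X_{ij}=\gamma\langle u_i,v_j\rangle$ for vectors of norm at most one. Equivalently, $X/\gamma$ is the off-diagonal block of a positive semidefinite matrix whose diagonal entries are at most one. Learning over these lifted matrices gives the following bound. It is not new [7, 11, 15], and we include the short proof for completeness.

**Proposition 1.** *There are efficient learners with regret at most $5\|P\|_{\max}\sqrt{nT}$ in the $P$-game and at most $5\lceil\log_2n\rceil\sqrt{nT}$ in online gambling.*

The lower bounds start from block models with equal expected degrees.

**Definition 1.** A *block model* $(\pi,W,d)$ consists of a positive probability vector $\pi$ on a finite set $\mathcal C$, a symmetric matrix $W\in[-\frac12,\frac12]^{\mathcal C\times\mathcal C}$ with $W\pi=0$, and a number $d>0$. To draw a graph $G$ on $N$ vertices, draw independent labels $\sigma_u\sim\pi$. Then include each edge $uv$ independently with probability $p(1+W_{\sigma_u\sigma_v})$, where $p=d/N$. Put $\lambda=\|D_\pi^{1/2}WD_\pi^{1/2}\|$. The *overlap* of an estimator $x=x(G)\in\mathbb R^N$ is
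$$
\operatorname{ov}(x)=\mathbb E\sum_{c\in\mathcal C}\Big|\frac1N\sum_{u}x_u\big(\mathbf 1\{\sigma_u=c\}-\pi_c\big)\Big|.
$$

For a fixed model, nonvanishing overlap of a bounded $x$ amounts to weak recovery of the communities with nonvanishing probability. This is possible in polynomial time above the Kesten–Stigum threshold $d\lambda^2=1$ [1]. Decelle, Krzakala, Moore and Zdeborová [9] conjectured that it is hard below the threshold. We state hardness against circuits, and we need it only below some constant fraction of the threshold.

**Conjecture 1 (Kesten–Stigum).** *There is $\eta\in(0,1)$ such that, for every fixed block model with $d\lambda^2\le\eta$, every polynomial-size family of circuits with outputs $x\in[-1,1]^N$ has $\operatorname{ov}(x)\to0$.*

For the sharp power of $\log n$ we use a quantitative extension. Theorem 3 proves it for low-degree polynomials.

**Conjecture 2 (many communities).** *There are $\eta\in(0,1)$ and $\delta\in(0,\frac14]$ such that, for every sequence of block models with $d\lambda^2\le\eta$, $d\le N^\delta$ and $\min_c\pi_c\ge N^{-\delta}$, every such family of circuits has $\operatorname{ov}(x)=O(N^{-\delta})$.*

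We call $k=k(n)$ *admissible* if $k$ is constant and Conjecture 1 holds, or if $k\le n^{\delta/6}$ and Conjecture 2 holds. The next definition links block models to the dual of the max-norm.

**Definition 2.** A *witness* of order $k$ consists of probability vectors $\mu,\nu$ on $[k]$, with entries at least $1/(2k)$, and a matrix $K\in\mathbb R^{k\times k}$ such that
$$
\mu^\top K=0,\qquad K\nu=0,\qquad \|D_\mu^{1/2}KD_\nu^{1/2}\|\le1 .
$$
Its *value* against a matrix $P$ is $\Gamma=\sum_{a,b}\mu_a\nu_bK_{ab}P_{ab}$.

A witness defines a block model on $\mathcal C=[k]^2$ by
$$
\pi=\mu\otimes\nu,\qquad W_{(a,b),(a',b')}=\frac{K_{ab'}+K_{a'b}}{8k},\qquad d=16\eta k^2. \tag{1}
$$
Indeed, $W$ is symmetric and $W\pi=0$. Since $|K_{ab}|\le(\mu_a\nu_b)^{-1/2}\le2k$, its entries lie in $[-\frac12,\frac12]$. As an operator on $L^2(\pi)$, the term $K_{ab'}$ is a conditional expectation followed by a contraction, and the term $K_{a'b}$ is its adjoint. Hence $\lambda\le1/(4k)$ and $d\lambda^2\le\eta$.

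The adversary turns this graph into games as follows.

> **Algorithm 1: A match of size $m$**
>
> **Input:** a witness, a set $I$ of $m$ rows, and a set $J$ of $m$ columns.
>
> 1. Draw labels $\sigma_u=(a_u,b_u)$ and a graph $G$ from (1) on the $N=2m$ vertices $I\sqcup J$.
> 2. For $(i,j)\in I\times J$, draw an independent $G'_{ij}\sim\operatorname{Bernoulli}(p)$ and set $Y_{ij}=G_{ij}-G'_{ij}$.
> 3. Scan $I\times J$ in a fixed order. Whenever $Y_{ij}\ne0$, play the game $(i,j)$ with outcome $Y_{ij}$.

*Remarks.* (i) In gambling, $I$ and $J$ are disjoint sets of teams. (ii) The adversary never looks at the predictions. (iii) We call $a_i$ for $i\in I$ and $b_j$ for $j\in J$ the *active labels*. Averaging over the other labels gives
$$
\mathbb E[Y_{ij}\mid\text{active labels}]=\frac{\eta k}{m}K_{a_ib_j}. \tag{2}
$$
The comparator $P_{a_ib_j}$ therefore has expected gain $\eta km\Gamma$.

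## 3 Main Result: Optimal Efficient Regret

**Theorem 1.** *Let $k$ be admissible, let $P\in\{\pm1\}^{k\times k}$ be nonconstant, and let $T\ge32k^2n$. For all large $n$, every efficient learner for the $P$-game satisfies*
$$
\operatorname{Reg}_T\ge\frac{\sqrt\eta}{80}\,\|P\|_{\max}\sqrt{nT}.
$$

Together with Proposition 1, this determines the efficient regret up to a factor that does not depend on $P$. Our second theorem concerns rankings.

**Theorem 2.** *Consider any efficient learner for online gambling.*

*(a) Under Conjecture 1, if $T/(n\log n)\to\infty$, then*
$$
\frac{\operatorname{Reg}_T}{\sqrt{nT\log n}}\to\infty .
$$

*(b) Under Conjecture 2, there is $c=c(\eta,\delta)>0$ such that, for $T\ge72\,n\log n$ and all large $n$,*
$$
\operatorname{Reg}_T\ge c\sqrt{nT\log n\cdot\min\Big\{\log n,\ \log\frac{T}{n\log n}\Big\}} .
$$
*In particular, if $T\ge n^{1+\alpha}$ for a fixed $\alpha>0$, the optimal efficient regret is $\Theta(\sqrt{nT}\log n)$.*

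*Remarks.*

(i) The condition on $T$ in part (a) is necessary. When $T=O(n\log n)$, always predicting zero has regret at most $T=O(\sqrt{nT\log n})$.

(ii) Exponential weights runs in polynomial time given a $\#\mathrm P$ oracle. An unconditional version of Theorem 2 would therefore separate complexity classes.

(iii) With unlimited time, every $P$-game has regret $O(\sqrt{nT\log k})$. Theorem 1 exhibits a computational gap whenever $\|P\|_{\max}\gg\sqrt{\log k}$. For example, Hadamard patterns have max-norm $\sqrt k$.

The next two statements are unconditional.

**Theorem 3.** *Consider a block model with $d\lambda^2\le\frac16$, $d\le N/3$ and $\min_c\pi_c\ge1/Q$. Put $\Lambda=(D+1)^5Q^2$ and suppose that $\Lambda^3\le N/2$. Let $\psi:\mathcal C^2\to[-1,1]$ have $\pi$-mean zero in each argument. Then for $u\ne v$ and every polynomial $f$ of degree at most $D$ in the edge indicators,*
$$
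|\mathbb E\,f(G)\psi(\sigma_u,\sigma_v)|\le\Lambda\sqrt{2/N}\;(\mathbb Ef^2)^{1/2}.
$$
*Consequently, the conclusion of Conjecture 2 holds with $\eta=\frac16$ and $\delta=\frac1{25}$ for all estimators whose coordinates are polynomials of degree at most $N^{1/25}$ with $\mathbb Ex_u^4\le1$.*

**Corollary 1.** *There is a match among $n$ teams, of expected length at most $T=\Theta(n^{31/30})$, in which some ranking has expected gain $\Omega(\sqrt{nT}\log n)$. In this match, predictions $F_{ij}$ that are polynomials of degree at most $n^{1/25}$ in the previously scanned entries of $Y$, with $\mathbb EF_{ij}^2\le1$, have expected gain $o(\sqrt{nT})$.*

### 3.1 Proof Sketch

We first need witnesses of large value. For a general pattern they come from duality.

**Lemma 1.** *Every $P\in\{\pm1\}^{k\times k}$ has a witness of value at least $\frac12\|P\|_{\max}-2$.*

For rankings we use an explicit witness, made of nested copies of rock–paper–scissors. Each level is balanced and yet agrees with a linear order on two pairs out of three. The levels act on orthogonal subspaces, so their values add while the operator norm stays equal to one.

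**Lemma 2.** *For $k=3^L$ there is a witness with uniform $\mu,\nu$ and zero diagonal whose value against $\operatorname{sign}(a-b)$ is $2L/(3\sqrt3)\ge\frac13\log k$.*

We then play several matches in a row.

**Definition 3.** A *season* of size $M$ is a sequence of matches with a common witness, whose sizes are deterministic, lie in $[\sqrt n/2,\,n]$, and sum to $M$. Each match uses fresh randomness. Its participants may depend on the active labels of earlier matches. We put $T_0=\lceil32\eta k^2M\rceil$.

A learner that gains during a match must be correlated with the communities of that match.

**Lemma 3.** *If $k$ is admissible and $M$ is polynomially bounded, every efficient learner has expected gain at most $o(kM)$ on the first $T_0$ games of a season.*

To reach longer horizons, we replace each outcome by many coin flips whose majority is that outcome.

**Lemma 4.** *Let $k$ be admissible and $\Gamma\ge\frac13$. Suppose that a comparator determined by the active labels has expected gain at least $\eta kM\Gamma-1$ on a season of size $M$. If $T\ge32k^2M$, then for all large $n$ every efficient learner satisfies*
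$$
\operatorname{Reg}_T\ge\tfrac1{20}\Gamma\sqrt{\eta MT}.
$$

Theorem 1 follows from a single match. For Theorem 2, observe that a match fixes the order only between teams with different active labels. We can therefore start a new match inside each label class, and repeat this for about $\log n/\log k$ stages. Then $M\asymp n\log n/\log k$ and $\Gamma\asymp\log k$, so the regret is at least of order $\sqrt{nT\log n\log k}$. Taking $k$ to be a large constant gives part (a). Letting it grow gives part (b).

## 4 Related Work

Online gambling is the case of the sleeping experts problem [13] in which two experts are awake in each round. Hazan, Kale and Shalev-Shwartz [11] treated it by lifting comparison matrices to positive semidefinite ones. Christiano [7] used log-determinant regularization for a general problem of learning labels from pairs. Moridomi, Hatano and Takimoto [15] applied this regularizer to online matrix prediction.

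The closest hardness result is due to Awasthi, Charikar, Lai and Risteski [3]. They obtained regret $O(\sqrt{nkT})$ for Christiano's problem with $k$ labels. They also showed, under planted clique and planted dense subgraph assumptions, that a polynomial dependence on $k$ is necessary. Their adversary chooses the payoff functions, so the result does not determine the regret for a prescribed pattern or for rankings. Daniely, Linial and Shalev-Shwartz [8] used average-case hardness to prove a gap for improper learning of halfspaces over $3$-sparse vectors. Rankings are halfspaces over $2$-sparse vectors, where only a logarithmic gap is possible.

The max-norm was brought to collaborative prediction by Srebro, Rennie and Jaakkola [19]. Statistical lower bounds for an entire max-norm ball do not apply to the much smaller classes considered here. Multiscale instances with a logarithmic gap are familiar from the maximum acyclic subgraph problem [5, 10], and Lemma 2 is a construction of that kind. Theorem 1 is similar in form to Raghavendra's theorem [16], which shows that one semidefinite program is conditionally optimal for every constraint satisfaction problem.

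Hiding a solution below a spectral threshold is an established way to argue that certification is hard [4]. Low-degree evidence for Conjecture 1 was given by Hopkins and Steurer [12] and by Sohn and Wein [18]. Chin, Mossel, Sohn and Wein [6] treated the symmetric model with a growing number of communities. Theorem 3 allows general connection matrices of growing size, at the cost of a constant factor in the threshold. Its proof uses the cumulant method of Schramm and Wein [17].

## 5 Conclusion

Under the Kesten–Stigum conjecture, the max-norm relaxation is optimal up to a constant for every fixed sign pattern, and the minimax regret of online gambling cannot be attained in polynomial time. Under the many-community extension, the known $O(\sqrt{nT}\log n)$ bound is optimal for $T\ge n^{1+\Omega(1)}$. Our upper and lower bounds for gambling do not match when $n\log n\ll T\le n^{1+o(1)}$. We also do not know whether the lower bounds follow from the planted clique conjecture.

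## Appendix A: Technical Lemmas

### A.1 Proof of Proposition 1

Suppose that all comparators have max-norm at most $\gamma$. Let
$$
\mathcal K=\{Z\in\mathbb R^{2n\times2n}:\ Z\succeq0,\ \ Z_{uu}\le1,\ \ |\gamma Z_{i,n+j}|\le1\ \text{ for all }u,i,j\}.
$$
Each comparator equals $(\gamma Z_{i,n+j})_{i,j}$ for some $Z\in\mathcal K$. We run follow-the-regularized-leader on $\mathcal K$ with regularizer $-\log\det(I+Z)$, and predict $\gamma Z_{i_t,n+j_t}$.

By Hadamard's inequality, the range of the regularizer is at most $\Delta=2n\log2$. Put $A=I+Z$. The second derivative in a symmetric direction $H$ is $\|A^{-1/2}HA^{-1/2}\|_F^2$, and
$$
|H_{uv}|\le\sqrt{A_{uu}A_{vv}}\,\|A^{-1/2}HA^{-1/2}\|\le2\|A^{-1/2}HA^{-1/2}\|_F .
$$
So the regularizer is $\frac14$-strongly convex in the entrywise maximum norm, and the gains are $\gamma$-Lipschitz in that norm. With step size $\beta$, the standard bound [20, Theorem 2.11] gives regret at most $\Delta/\beta+4\beta\gamma^2T$. The best $\beta$ makes this less than $4.8\gamma\sqrt{nT}$. Solving each convex program to inverse polynomial accuracy keeps it below $5\gamma\sqrt{nT}$.

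In the $P$-game we take $\gamma=\|P\|_{\max}$. For gambling, write the ranks in binary and split $X$ according to the first bit $\ell$ at which two ranks differ. Let $w_i$ be the first $\ell-1$ bits of the rank of $i$, and let $s_i$ be bit $\ell$. The $\ell$th part has entries
$$
\mathbf 1\{w_i=w_j\}(s_i-s_j)=\langle e_{w_i}\otimes e_{s_i},\,e_{w_j}\otimes Oe_{s_j}\rangle ,
$$
where $Oe_0=e_1$ and $Oe_1=-e_0$. Each part has max-norm at most one, so $\gamma=\lceil\log_2n\rceil$ suffices. ∎

### A.2 Proof of Lemma 1

We use the dual formula $\|P\|_{\max}=\max_{\|u\|=\|v\|=1}\|D_uPD_v\|_*$ [14]. Given maximizers $u,v$, set
$$
\mu_a=\tfrac12(u_a^2+1/k),\qquad\nu_b=\tfrac12(v_b^2+1/k),\qquad A=D_\mu^{1/2}PD_\nu^{1/2}.
$$
Since $u_a^2\le2\mu_a$ and $v_b^2\le2\nu_b$, we have $\|A\|_*\ge\frac12\|P\|_{\max}$. Also $\|A\|_F=1$.

Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $\sqrt\mu$ and $\sqrt\nu$. In the identity
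$$
A-\Pi A\Pi'=(I-\Pi)A+\Pi A(I-\Pi'),
$$
both summands have rank and Frobenius norm at most one. Thus $\|\Pi A\Pi'\|_*\ge\|A\|_*-2$.

Let $U\Sigma V^\top$ be the compact SVD of $\Pi A\Pi'$, and put $K=D_\mu^{-1/2}UV^\top D_\nu^{-1/2}$. Since $\Pi U=U$ and $\Pi'V=V$, this is a witness. Its value is $\langle UV^\top,A\rangle=\|\Pi A\Pi'\|_*$. ∎

### A.3 Proof of Lemma 2

Identify $[k]$ with $\{0,1,2\}^L$ in lexicographic order. Define
$$
R=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},\qquad E=\tfrac13\mathbf 1\mathbf 1^\top,\qquad A_\ell=I_3^{\otimes(\ell-1)}\otimes\frac R{\sqrt3}\otimes E^{\otimes(L-\ell)},
$$
and let $K=k\sum_{\ell=1}^LA_\ell$. Its diagonal, row sums and column sums vanish.

We have $\|R\|=\sqrt3$ and $RE=ER=0$. Hence $\|A_\ell\|=1$, and $A_\ell^\top A_{\ell'}=A_\ell A_{\ell'}^\top=0$ for $\ell\ne\ell'$. It follows that $\|K/k\|=1$, so $K$ is a witness.

If $a$ and $b$ first differ at position $\ell$, then $K_{ab}=3^\ell R_{a_\ell b_\ell}/\sqrt3$. Since $\sum_{s,t}R_{st}\operatorname{sign}(s-t)=2$, position $\ell$ contributes
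$$
3^{-(\ell-1)}\cdot\frac19\cdot\frac{2\cdot3^\ell}{\sqrt3}=\frac2{3\sqrt3}
$$
to the value. ∎

## Appendix B: From Matches to Regret

### B.1 Proof of Lemma 3

Fix a match of size $m$. When the scan reaches $(i,j)$, let $F_{ij}$ be the prediction the learner would make if this pair were announced next. Set $F_{ij}=0$ if $T_0$ games of the season have already been played. The learner's gain in the match is $\sum_{i,j}F_{ij}Y_{ij}$. Given $\sigma$, the variable $Y_{ij}$ is independent of $F_{ij}$ and has mean $pW_{\sigma_i\sigma_j}$. Therefore
$$
\mathbb E\sum_{i,j}F_{ij}Y_{ij}=p\sum_{i,j}\mathbb E\,F_{ij}W_{\sigma_i\sigma_j}. \tag{3}
$$

For a column $j$, define $x^j_u=F_{uj}$ for $u\in I$ and $x^j_u=0$ for $u\in J$. Since $W\pi=0$,
$$
\sum_{i\in I}F_{ij}W_{\sigma_i\sigma_j}=\sum_cW_{c\sigma_j}\sum_ux^j_u\big(\mathbf 1\{\sigma_u=c\}-\pi_c\big).
$$
The entries of $W$ are at most $\frac12$ in absolute value, so (3) is at most $\frac12dm\max_j\operatorname{ov}(x^j)$.

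The vector $x^j$ is computed in polynomial time from $G$, the earlier games, the names of the participants, $G'$, and the learner's coins. All of these except $G$ are jointly independent of $(\sigma,G)$. By averaging, we can fix them without decreasing the overlap.

Summing over matches, the expected gain is at most $8\eta k^2M\varepsilon_n$. Here $\varepsilon_n$ is the overlap of some circuit of size $\operatorname{poly}(n)$ for the model (1) on $N_n\in[\sqrt n,2n]$ vertices. It remains to show that $k\varepsilon_n\to0$.

If not, choose a subsequence on which $k\varepsilon_n$ is bounded away from zero and $N_n$ is strictly increasing. The circuits have size $\operatorname{poly}(N_n)$, and we complete the family by outputting zero at all other sizes. For constant $k$ this contradicts Conjecture 1. In the other admissible case, $k\le N_n^{\delta/3}$. Then for large $n$,
$$
d\le16k^2\le N_n^\delta,\qquad\min_c\pi_c\ge\frac1{4k^2}\ge N_n^{-\delta}.
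$$
Conjecture 2 gives $k\varepsilon_n=O(N_n^{-2\delta/3})$, again a contradiction. ∎

### B.2 Proof of Lemma 4

*Truncation.* The number of games in the season is at most $B=\sum(G_{ij}+G'_{ij})$, where the sum runs over the scanned pairs of all matches. Each summand has mean $p$, with the value of $p$ for its match, so $\mathbb EB=dM\le T_0/2$.

The summands are pairwise uncorrelated. Indeed, two edges of $G$ with a common endpoint are independent given its label, and each has conditional mean $p$. Thus $\operatorname{Var}B\le T_0/2$. The inequality $(z-t)_+\le z^2/(4t)$ for $t>0$ now gives $\mathbb E(B-T_0)_+\le\frac14$. After truncating the season at $T_0$ games, the comparator still has expected gain
$$
V\ge\eta kM\Gamma-2 .
$$

*Stretching.* We have $T\ge T_0$. Let $r$ be the largest odd integer not exceeding $T/T_0$, so that $r\ge T/(3T_0)$. Replace each game $(i,j,y)$ of the truncated season by $r$ games on the pair $(i,j)$. Their outcome vector $z\in\{\pm1\}^r$ is uniform subject to $\operatorname{maj}(z)=y$. Pad the sequence to length $T$ with independent fair outcomes, which contribute nothing in expectation to either player.

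Write $\mathbb E_0$ for expectation over an unconditioned uniform $z$. The comparator now has expected gain $V\,\mathbb E_0|\sum_sz_s|$. By Khintchine's inequality this is at least $V\sqrt{r/2}$.

*The learner.* Fix its coins and the history before a block. Let $g(z)=\sum_sF_s(z_1,\dots,z_{s-1})z_s$ be its gain on the block. Under $\mathbb E_0$ the terms are martingale differences, so $\mathbb E_0g=0$ and $\mathbb E_0g^2\le r$. The conditioned law of $z$ has density $1+y\operatorname{maj}(z)$. The expected gain on the block is therefore $\sqrt r\,y\bar F$, where
$$
\bar F=r^{-1/2}\,\mathbb E_0[g(z)\operatorname{maj}(z)]\in[-1,1].
$$

Define a learner for the unstretched season as follows. It maintains a simulated stretched history. At each query it estimates $\bar F$ from $T_0^2$ independent uniform vectors $z$, clips the estimate to $[-1,1]$, and predicts the result. After seeing $y$, it draws a block with majority $y$ and appends it to the history.

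This learner is efficient, and its mean absolute estimation error is at most $1/T_0$ per round. By Lemma 3, $\mathbb E\sum_ty_t\bar F_t\le o(kM)+1$.

The random sequence is independent of the learner's coins, so its expected regret is a lower bound on $\operatorname{Reg}_T$. Since $\Gamma\ge\frac13$ and $M\to\infty$,
$$
\operatorname{Reg}_T\ge(1-o(1))\sqrt{r/2}\;\eta kM\Gamma\ge(1-o(1))\,\Gamma\sqrt{\eta MT/192}.
$$
As $\sqrt{192}<20$, the lemma follows. ∎

## Appendix C: Regret Lower Bounds

### C.1 Proof of Theorem 1

Let $\gamma=\|P\|_{\max}$. If $\gamma\ge8$, Lemma 1 gives a witness of value $\Gamma\ge\gamma/4$. Play one match of size $n$. By (2), the comparator $P_{a_ib_j}$ has expected gain $\eta kn\Gamma$. Lemma 4 with $M=n$ gives the claim.

Now let $\gamma<8$. Some row or column of $P$ contains both signs, and by symmetry we may assume it is a column. Play every row against column $1$ at least $\lfloor T/n\rfloor$ times, with independent fair outcomes. The learner has expected gain zero, while the comparator can choose a separate sign for each row. By Khintchine's inequality,
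$$
\operatorname{Reg}_T\ge n\sqrt{\lfloor T/n\rfloor/2}\ge\tfrac12\sqrt{nT}\ge\tfrac1{16}\gamma\sqrt{nT}. \qquad ∎
$$

### C.2 Proof of Theorem 2

We show that if $k\ge3$ is an admissible power of three and $T\ge8k^2n\log n$, then for all large $n$,
$$
\operatorname{Reg}_T\ge\tfrac1{240}\sqrt{\eta\,nT\log n\log k}. \tag{4}
$$
We use the witness of Lemma 2, and note that $k\le n^{1/24}$ for large $n$.

*Sizes.* Put
$$
S=\Big\lfloor\frac{\log n}{2\log k}\Big\rfloor,\qquad m_0=\lfloor n/2\rfloor,\qquad m_{s+1}=\big\lfloor m_s/k-m_s^{2/3}\big\rfloor .
$$
Suppose that $s<S$ and $k^sm_s\ge n/4$. Since $k^s\le\sqrt n/3$, we have $m_s\ge\sqrt n/2$, and hence
$$
km_{s+1}\ge m_s(1-2km_s^{-1/3})\ge m_s(1-3n^{-1/8}).
$$
As $S\le\log n$, induction gives $n/4\le k^sm_s\le n/2$ for all $s<S$.

*The season.* Stage $s$, for $0\le s<S$, consists of $k^s$ matches of size $m_s$ on disjoint sets of teams. The total size $M$ lies in $[nS/4,\,nS/2]$.

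Each match of stage $s<S-1$ has one child match for every $c\in[k]$. The child uses the first $m_{s+1}$ rows and the first $m_{s+1}$ columns of its parent that have active label $c$. If some label class is too small, we declare a failure and form the children from disjoint subsets by any fixed rule. By Hoeffding's inequality and a union bound, a failure occurs with probability at most $2kn\exp(-2(\sqrt n/2)^{1/3})$.

*The ranking.* Give each team the string of active labels it received in successive stages. Rank the teams lexicographically by these strings, breaking ties by name.

Suppose there is no failure. Then all participants of a match have the same earlier labels, so $X_{ij}=\operatorname{sign}(a_i-b_j)$ whenever $a_i\ne b_j$. When $a_i=b_j$ we have $K_{a_ib_j}=0$. By (2), the expected gain of the ranking given all active labels is therefore
$$
\sum_{\text{matches}}\frac{\eta k}m\sum_{i,j}K_{a_ib_j}\operatorname{sign}(a_i-b_j).
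$$
This expression has mean $\eta kM\Gamma$. Both it and the actual conditional gain are always at most $2k^2M$ in absolute value, so failures change the expectation by $o(1)$.

Finally, $32k^2M\le16k^2nS\le T$, so Lemma 4 applies. Substituting $\Gamma\ge\frac13\log k$ and $M\ge n\log n/(16\log k)$ proves (4).

*Part (a).* Every fixed power of three $k\ge3$ is admissible, and it satisfies $T\ge8k^2n\log n$ for large $n$. By (4), the lower limit of $\operatorname{Reg}_T/\sqrt{nT\log n}$ is at least $\sqrt{\eta\log k}/240$. Since $k$ is arbitrary, the ratio diverges.

*Part (b).* Put $\tau=T/(n\log n)\ge72$. Let $k$ be the largest power of three not exceeding $\min\{n^{\delta/6},\sqrt{\tau/8}\}$. Then $k\ge3$ for large $n$. Using $\tau/8\ge\sqrt\tau$,
$$
\log k\ge\tfrac12\log(3k)\ge\min\Big\{\frac\delta{12}\log n,\ \frac18\log\tau\Big\}.
$$
Now apply (4). The matching upper bound is Proposition 1. ∎

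## Appendix D: Low-Degree Estimators

### D.1 Proof of Theorem 3

*Reduction to cumulants.* This step follows [17]. For an edge $e$, let $W_e$ be the entry of $W$ at the labels of its endpoints. Put $q_e=p(1+W_e)\in[p/2,\frac12]$. Realize $G_e=\mathbf 1\{U_e\le q_e\}$ with independent uniform $U_e\in[0,1]$, and define
$$
\xi_e=\tfrac2p\mathbf 1\{U_e\le p/2\}-2\cdot\mathbf 1\{U_e>\tfrac12\}.
$$
The $\xi_e$ are independent of one another and of $\sigma$. They satisfy $\mathbb E\xi_e=0$, $\mathbb E\xi_e^2\le3/p$ and $\mathbb E[\xi_eG_e\mid\sigma]=1$.

Abbreviate $\psi=\psi(\sigma_u,\sigma_v)$. For an edge set $\alpha$, let $\kappa_\alpha$ be the joint cumulant of $\psi$ and $(q_e)_{e\in\alpha}$. A superscript $\alpha$ denotes a product over $\alpha$. Set $g=\sum_{|\alpha|\le D}\kappa_\alpha\xi^\alpha$. For $|\beta|\le D$, the moment–cumulant formula gives
$$
\mathbb E[G^\beta g]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\mathbb Eq^{\beta\setminus\alpha}=\mathbb E[\psi q^\beta]=\mathbb E[\psi G^\beta].
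$$
Hence $\mathbb Ef\psi=\mathbb Efg$. By Cauchy–Schwarz, it suffices to bound
$$
\mathbb Eg^2\le\sum_{|\alpha|\le D}\kappa_\alpha^2(3/p)^{|\alpha|} \tag{5}
$$
by $2\Lambda^2/N$.

*Bounding one cumulant.* We have $\kappa_\emptyset=0$. For $\ell=|\alpha|\ge1$, let $H$ be the multigraph formed by $\alpha$ and an extra edge $uv$. The extra edge carries the variable $\psi$, and each $e\in\alpha$ carries $W_e$. Cumulants of order at least two are multilinear and unaffected by shifts, so
$$
\kappa_\alpha=p^\ell\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\operatorname{mom}(B). \tag{6}
$$
Here $\mathcal P$ ranges over partitions of the edges of $H$, and $\operatorname{mom}(B)$ is the expected product of the variables on $B$.

If some vertex has degree one in $B$, averaging over its label gives $\operatorname{mom}(B)=0$. If $H$ is disconnected, the cumulant vanishes by independence. We may thus assume that $H$ is connected with minimum degree at least two. Let $h\ge0$ be its number of edges minus its number of vertices.

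Call $u$, $v$ and all vertices of degree at least three *branch vertices*. Since $\sum_w(\deg w-2)=2h$, their number $b$ is at most $2h+2$. The edges split into *chains*, whose endpoints are branch vertices and whose interior vertices are not. There are $s=b+h\le3h+2$ chains, one of which is the extra edge. Both $b$ and $s$ are at most $D+1$.

A partition contributes to (6) only if it keeps every chain whole. Given the labels of the branch vertices, a chain of $t$ edges of $\alpha$ averages to an entry of
$$
D_\pi^{-1/2}\big(D_\pi^{1/2}WD_\pi^{1/2}\big)^tD_\pi^{-1/2},
$$
which is at most $Q\lambda^t$ in absolute value. Each product in (6) is therefore at most $Q^s\lambda^\ell$ in absolute value. The sum of $(|\mathcal P|-1)!$ over partitions of $s$ chains is at most the number of ordered partitions, and hence at most $s^s$. We conclude that
$$
|\kappa_\alpha|\le(p\lambda)^\ell\big((D+1)Q\big)^{3h+2}.
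$$

*Summing.* To specify $\alpha$ given $\ell$ and $h$, choose $b$, then the two endpoints and the length of each of the $s-1$ ordinary chains. Then name the $\ell-1-h$ vertices other than $u$ and $v$. This gives at most $(D+1)^{3(3h+2)}N^{\ell-1-h}$ choices. By (5),
$$
\mathbb Eg^2\le\frac{\Lambda^2}N\sum_{\ell\ge1}(3d\lambda^2)^\ell\sum_{h\ge0}\Big(\frac{\Lambda^3}N\Big)^h\le\frac{2\Lambda^2}N .
$$

*Overlap.* Take $Q=N^{1/25}$ and $D=\lfloor2N^{1/25}\rfloor$, so that $\Lambda=O(N^{7/25})$. Put $\phi_c(\cdot)=\mathbf 1\{\cdot=c\}-\pi_c$. For $u\ne v$, apply the bound just proved to $f=x_ux_v$ and $\psi=\phi_c(\sigma_u)\phi_c(\sigma_v)$, noting that $\mathbb Ef^2\le1$. This gives
$$
\mathbb E\Big(\frac1N\sum_ux_u\phi_c(\sigma_u)\Big)^2\le\frac1N+\Lambda\sqrt{2/N}=O(N^{-11/50}).
$$
There are at most $Q$ communities, so $\operatorname{ov}(x)=O(N^{1/25-11/100})=O(N^{-1/25})$. ∎

### D.2 Proof of Corollary 1

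Take $\eta=\frac16$ and $m=\lfloor n/2\rfloor$. Use the witness of Lemma 2, with $k$ the largest power of three not exceeding $n^{1/60}$. The expected length of the match is at most $T=dm=\Theta(k^2n)$. By (2), ranking the teams by their active labels has expected gain $\eta km\Gamma=\Omega(\sqrt{nT}\log n)$.

Given $G'$, each $F_{ij}$ is a polynomial in $G$ of degree at most $n^{1/25}$. Apply Theorem 3 with $\psi=W$ and $Q=k^2$, so that $\Lambda=O(n^{4/15})$, and average over $G'$ using Jensen's inequality. By (3), the expected gain is at most
$$
pm^2\Lambda\sqrt{2/N}=O(k^2n^{23/30})=o(kn)=o(\sqrt{nT}). \qquad ∎
$$
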